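\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{An Elementary Proof of the Boundary Sampling Theorem\\ for Planar Range--Bearing Set-Membership Filtering}
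\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-membership filter that linearizes its measurement equation has to enclose all possible values of the Taylor remainder. For a planar range--bearing sensor, and an uncertainty ellipse that avoids the branch cut of the bearing, Wang, Shen, Zhu and Pan showed that every boundary point of the remainder set comes from a boundary point of the ellipse. Their proof factors the Jacobian determinant of the remainder and applies the inverse function theorem. This paper gives a short proof that needs neither step. When the range remainder is held at a positive value, the bearing remainder is an explicit increasing function of the bearing on each side of the line of sight, so the intermediate value theorem suffices. The proof applies to every compact planar set that avoids the cut.
\end{abstract}

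\noindent{\bf keywords:} Set-membership filter; target tracking; range--bearing measurement; Taylor remainder; boundary sampling.

\section{Introduction}\label{sec_1}

When only bounds on the noises of a dynamic system are available, a natural state estimate is a set that is certain to contain the state. Ellipsoidal estimates of this kind go back to Schweppe \cite{Schweppe68}, and for linear systems they can be computed by semidefinite programming \cite{ElGhaoui-Calafiore01}. A nonlinear system can be linearized at each step, provided that the remainder is enclosed as well. The extended set-membership filter \cite{Scholte-Campbell03} obtains this enclosure by interval arithmetic.

The Monte Carlo set-membership filter of Wang, Shen, Zhu and Pan \cite{Wang16} instead fits an ellipsoid to sampled values of the remainder. Its central theoretical result \cite[Theorem 4.4]{Wang16} concerns a planar range--bearing sensor and an ellipse that avoids the branch cut of the bearing. It says that the boundary of the remainder set lies in the image of the boundary of the ellipse, which justifies leaving out interior samples. The proof differentiates the remainder in Cartesian coordinates, factors a determinant containing several radicals, finds where it vanishes, and uses the inverse function theorem elsewhere.

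Boundary sampling has since been used in other settings. The dual set-membership filter \cite[Section 4.2]{Wang19} applies it to homeomorphisms and to radar transformations that are not linearized. For a continuous open map, such as a submersion, the boundary of the image of a compact set always lies in the image of its boundary (see, e.g., \cite[Lemmas 3.5--3.6]{Lew23}). These facts do not settle the question for the remainder, which collapses the whole line of sight to a point and is not an open map. The work lies in showing that nothing goes wrong away from that line, and the only earlier argument we know for this is the determinant computation of \cite{Wang16}.

In this paper, we replace that computation by one identity. Let $r_0$ be the range of the linearization point, and let $\phi$ be the bearing measured from the line of sight. Off that line, the range remainder $s$ is positive and the bearing remainder is
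\[
t=\phi-\frac{s}{r_0}\cot\frac{\phi}{2}.
\]
For fixed $s$, both terms increase with $\phi$, and the theorem follows from the intermediate value theorem. The remainder is never differentiated. The theorem itself and the separate treatment of the line of sight are due to \cite{Wang16}. Polar coordinates at the sensor are standard in tracking \cite{BarShalom01}, and combining monotonicity with intermediate values is the classical device in Dini's proof of the scalar implicit function theorem (see \cite{Krantz-Parks02}). Our contribution is to take the range remainder itself as a coordinate, which leaves a problem in one variable.

Section \ref{sec_2} fixes the notation. Section \ref{sec_3} proves the theorem and its consequence for bounding ellipsoids, and Section \ref{sec_4} concludes. The Appendix, which is independent of the main proof, verifies the prediction and update steps of the filter.

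\section{Preliminaries}\label{sec_2}
\subsection{Problem formulation}

Let the sensor be at $\vc=(a,b)$, and let
\[
D=\R^2\setminus\{\vp:\ \vp(1)\le a,\ \vp(2)=b\}
\]
be the plane with the branch cut removed. Pairs are regarded as column vectors. The measurement function is
\begin{equation}\label{eq_h}
h(\vp)=\big(\|\vp-\vc\|,\ \theta(\vp)\big),\qquad \vp\in D,
\end{equation}
where the bearing $\theta(\vp)\in(-\pi,\pi)$ is the polar angle of $\vp-\vc$. As in \cite{Wang16}, velocity coordinates are omitted because $h$ does not involve them.

Fix a linearization point $\vx\in D$, and let $\mJ_h$ be the Jacobian matrix of $h$ at $\vx$. The \emph{line of sight} is the ray from $\vc$ through $\vx$. The \emph{remainder} at $\vp\in D$ is
\begin{equation}\label{eq_G}
G(\vp)=h(\vp)-h(\vx)-\mJ_h(\vp-\vx).
\end{equation}
Given a compact uncertainty set $K\subset D$, the problem is to locate the boundary $\partial G(K)$ of the remainder set $G(K)$.

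\begin{remark}
In \cite{Wang16} the bearing is written as $\arctan\frac{\vp(2)-b}{\vp(1)-a}$, and the excluded ray is the cut of the four-quadrant arctangent used in (\ref{eq_h}). The principal-value reading is covered too. On an ellipse in $D$ where the quotient is defined, the two angles differ by a constant, which cancels in (\ref{eq_G}) when $\vx$ is the center.
\end{remark}

\section{Boundary sampling for target tracking}\label{sec_3}

The first subsection locates the boundary of the remainder set. The second draws the conclusion that is used in the bounding step of the filter.

\subsection{The boundary of the remainder set}

\begin{theorem}\label{thm_main}
Let $h$ and $G$ be given by (\ref{eq_h})--(\ref{eq_G}), with $\vx\in D$. For every compact set $K\subset D$,
\[
\partial G(K)\subset G(\partial K).
\]
In particular, let $\mE$ be a Cholesky factor of a positive-definite $2\times2$ matrix such that the ellipse $\{\vx+\mE\vu:\|\vu\|\le1\}$ lies in $D$, and put $g(\vu)=h(\vx+\mE\vu)-h(\vx)-\mJ_h\mE\vu$. Then
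\[
\partial\{g(\vu):\|\vu\|\le1\}\subset\{g(\vu):\|\vu\|=1\}.
\]
\end{theorem}

The second assertion is \cite[Theorem 4.4]{Wang16}. To prove the theorem, we write the remainder in polar coordinates. Let $h(\vx)=(r_0,\theta_0)$, and let $\vp(r,\phi)$ be the point with range $r$ and bearing $\theta_0+\phi$. This parametrizes $D$ continuously by
\[
r>0,\qquad \phi\in\Theta=(-\pi-\theta_0,\ \pi-\theta_0)\subset(-2\pi,2\pi).
\]

\begin{lemma}[Polar form of the remainder]\label{lem_polar}
For $r>0$ and $\phi\in\Theta$,
\begin{equation}\label{eq_polar}
G(\vp(r,\phi))=\Big(r(1-\cos\phi),\ \ \phi-\frac{r}{r_0}\sin\phi\Big).
\end{equation}
Consequently, for $s>0$ and $\phi\in\Theta\setminus\{0\}$,
\begin{equation}\label{eq_T}
G\Big(\vp\Big(\frac{s}{1-\cos\phi},\phi\Big)\Big)=\big(s,T(s,\phi)\big),
\qquad T(s,\phi)=\phi-\frac{s}{r_0}\cot\frac{\phi}{2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\ve=(\cos\theta_0,\sin\theta_0)$ and $\vn=(-\sin\theta_0,\cos\theta_0)$. The rows of $\mJ_h$ are $\ve^T$ and $\vn^T/r_0$, and $\vp-\vx=(r\cos\phi-r_0)\ve+(r\sin\phi)\vn$. Hence
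\[
\mJ_h(\vp-\vx)=\Big(r\cos\phi-r_0,\ \frac{r}{r_0}\sin\phi\Big).
\]
Subtracting this from $h(\vp)-h(\vx)=(r-r_0,\phi)$ gives (\ref{eq_polar}). Then (\ref{eq_T}) follows from $\sin\phi/(1-\cos\phi)=\cot(\phi/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
The compact set $G(K)$ contains its boundary. It is therefore enough to show that each $(s,t)\in G(K)\setminus G(\partial K)$ is an interior point of $G(K)$. Such a pair is the remainder at an interior point $\vp(r,\phi)$ of $K$.

We have $\phi\ne0$. Otherwise, the farthest point of $K$ on the line of sight would be a point of $\partial K$ with the same remainder, namely $0$ by (\ref{eq_polar}). Thus $s=r(1-\cos\phi)>0$ and $t=T(s,\phi)$.

By continuity, there is $\varepsilon\in(0,s)$ such that $[\phi-\varepsilon,\phi+\varepsilon]\subset\Theta\setminus\{0\}$ and $\vp(s'/(1-\cos\phi'),\phi')\in K$ whenever $|s'-s|\le\varepsilon$ and $|\phi'-\phi|\le\varepsilon$. For these pairs, (\ref{eq_T}) gives $(s',T(s',\phi'))\in G(K)$. By the intermediate value theorem in $\phi'$, the set $G(K)$ contains the open set
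\[
\big\{(s',t'):\ |s'-s|<\varepsilon,\ \ T(s',\phi-\varepsilon)<t'<T(s',\phi+\varepsilon)\big\}.
\]
The cotangent decreases between its poles, so $T(s,\cdot)$ is strictly increasing on $[\phi-\varepsilon,\phi+\varepsilon]$. Hence this open set contains $(s,t)$, as required.

For the second assertion, take $K$ to be the ellipse. Then $g(\vu)=G(\vx+\mE\vu)$, and $\partial K=\{\vx+\mE\vu:\|\vu\|=1\}$ because $\mE$ is invertible.
\end{proof}

\begin{example}
In \cite[Example 4.8]{Wang16}, $\vc=(50,100)$, $\vx=(80,130)$ and $\mE\mE^T=\diag(500,1000)$, so $r_0=30\sqrt2$. The line of sight meets the ellipse in the chord with endpoints $\vx\pm\sqrt{1000/3}\,(1,1)$, and this chord is mapped to $0$. By (\ref{eq_T}), the chord at relative bearing $\phi\ne0$ is mapped to a segment of the line $t=\phi-s\cot(\phi/2)/(30\sqrt2)$. The segments with $\phi>0$ and those with $\phi<0$ sweep out the two pieces of the remainder set described there.
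\end{example}

\subsection{Ellipsoid bounding of the remainder}

For the filter, the relevant question is which ellipsoids contain $G(K)$. The answer can be read directly from (\ref{eq_polar}).

\begin{corollary}\label{cor_convex}
Let $\vx\in D$ and let $K\subset D$ be compact. A convex set, in particular an ellipsoid, contains $G(K)$ if and only if it contains $G(\partial K)$.
\end{corollary}

\begin{proof}
Let $\vp\in K$. On the ray from $\vc$ through $\vp$, the nearest and farthest points of $K$ belong to $\partial K$. Since (\ref{eq_polar}) is affine in $r$, the value $G(\vp)$ is a convex combination of the remainders at these two points. The converse holds because $\partial K\subset K$.
\end{proof}

\begin{remark}
For an ellipse in $D$, the semi-infinite problem of finding a smallest ellipsoid around the remainders $g(\vu)$ thus has the same feasible set whether its constraints are imposed for $\|\vu\|\le1$ or only for $\|\vu\|=1$. Like the original theorem, this concerns the whole circle. Replacing the circle by finitely many samples remains an approximation.
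\end{remark}

\section{Conclusion}\label{sec_4}

For a planar range--bearing sensor, fixing a positive range remainder makes the bearing remainder monotone in the bearing on each side of the line of sight. This proves the boundary sampling theorem of \cite{Wang16} under its original hypotheses, with no determinant and no inverse function theorem. The shape of the ellipse plays no role, so the result also covers polygons, zonotopes and all other compact planar sets that avoid the branch cut.

\section{APPENDIX}\label{sec_5}

Once the remainders are enclosed, the filter propagates its state ellipsoid by two matrix inequalities \cite[Theorems 3.1--3.2]{Wang16}. For completeness, we verify both at once. This is the easy direction of the S-procedure, as used in \cite{ElGhaoui-Calafiore01}, and no novelty is claimed for it.

\begin{lemma}\label{lem_lmi}
Let $\mP\succ0$, $\mM_i\succ0$, $\tau_i\ge0$ and $\Xi=\diag(1-\sum_i\tau_i,\tau_1\mM_1,\dots,\tau_m\mM_m)$. Let the columns of $\Psi_\bot$ span the null space of $\Psi$, and suppose that
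\begin{equation}\label{eq_lmi}
\begin{bmatrix}-\mP&\Phi\Psi_\bot\\ (\Phi\Psi_\bot)^T&-\Psi_\bot^T\Xi\Psi_\bot\end{bmatrix}\preceq0.
\end{equation}
If $\xi=(1,\xi_1,\dots,\xi_m)$ satisfies $\Psi\xi=0$ and $\xi_i^T\mM_i\xi_i\le1$ for all $i$, then $\vd=\Phi\xi$ satisfies $\vd^T\mP^{-1}\vd\le1$.
\end{lemma}

\begin{proof}
Write $\xi=\Psi_\bot\eta$. Evaluating the quadratic form (\ref{eq_lmi}) at $(\mP^{-1}\vd,\eta)$ gives
\[
\vd^T\mP^{-1}\vd\le\xi^T\Xi\xi=1-\sum_i\tau_i(1-\xi_i^T\mM_i\xi_i)\le1.\qedhere
\]
\end{proof}

Consider the system $\vx_{k+1}=f_k(\vx_k)+\vw_k$, $\vy_k=h_k(\vx_k)+\vv_k$, with $\vw_k^T\mQ_k^{-1}\vw_k\le1$ and $\vv_k^T\mR_k^{-1}\vv_k\le1$. In each step, write the current state as $\hat\vx+\mE\vu$ and linearize at $\hat\vx$. Write the enclosed remainders as $\ve_f+\mB_f\Delta_f$ and $\ve_h+\mB_h\Delta_h$, where $\vu$, $\Delta_f$ and $\Delta_h$ have norm at most $1$. Let $\hat\vx^+$ be the new center. For prediction, the current state is $\vx_k$, and we take
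\begin{align*}
\xi&=(1,\vu,\vw_k,\vv_k,\Delta_f,\Delta_h),\qquad (\mM_i)=(\mI,\mQ_k^{-1},\mR_k^{-1},\mI,\mI),\\
\Phi&=[f_k(\hat\vx)+\ve_f-\hat\vx^+,\ \mJ_f\mE,\ \mI,\ 0,\ \mB_f,\ 0],\\
\Psi&=[h_k(\hat\vx)+\ve_h-\vy_k,\ \mJ_h\mE,\ 0,\ \mI,\ 0,\ \mB_h].
\end{align*}
For the measurement update, the current state is $\vx_{k+1}$, and we take
\begin{align*}
\xi&=(1,\vu,\vv_{k+1},\Delta_h),\qquad (\mM_i)=(\mI,\mR_{k+1}^{-1},\mI),\\
\Phi&=[\hat\vx-\hat\vx^+,\ \mE,\ 0,\ 0],\\
\Psi&=[h_{k+1}(\hat\vx)+\ve_h-\vy_{k+1},\ \mJ_h\mE,\ \mI,\ \mB_h].
\end{align*}
In both cases $\Psi\xi=0$ is the measurement equation, $\Phi\xi=\vx_{k+1}-\hat\vx^+$, and (\ref{eq_lmi}) is the constraint imposed in \cite{Wang16}. By Lemma \ref{lem_lmi}, every feasible ellipsoid with center $\hat\vx^+$ and shape matrix $\mP$, and hence every optimal one, contains $\vx_{k+1}$.

\end{document}
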